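# Learning Hypergraphs From Linearly Many Shortest Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which classes of hypergraphs on $n$ vertices can be learned with $O(n)$ shortest path (SP) queries. The relevant parameter is the cutwidth $w$ of the *core*, which is the incidence graph without the vertices that lie in only one edge. We give a deterministic learner that uses $w^{O(1)}n$ queries on connected graphs, and on connected triangle-free hypergraphs with edges of any size. In the worst case, $\Omega(wn)$ queries are necessary. As a consequence, a class of triangle-free hypergraphs defined by forbidding topological minors in the core is learnable with $O(n)$ queries if and only if it excludes some star and some binary tree. Every other such class requires $\Omega(n\log n)$ queries. For cores of bounded treewidth, the randomized query complexity of a non-trivial class of this kind is always $\Theta(n)$, $\Theta(n\log n)$, or $\Theta(n^2)$.

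**Keywords:** Hypergraph, Shortest path query, Cutwidth, Treewidth, Graph learning

## 1. Introduction

Many networks, from biochemical systems to database schemas, join their objects in groups and are naturally modeled as hypergraphs. Often the groups are hidden, while distances between objects can be measured. In the corresponding learning model, the learner knows the $n$ vertices of a target hypergraph and asks shortest path (SP) queries, each of which returns the distance between two chosen vertices. A linear number of queries is the best one can hope for. This paper is about when that number suffices.

Fallat et al. (2024) initiated the study of SP queries for hypergraphs. They showed that hyperpaths with at least three edges have query complexity $\Theta(n)$, and that hyperstars with $m$ edges and $c$ central vertices have complexity $\Theta(mn+cn)$. For uniform hypertrees they obtained a linear bound when the number of edges at each distance from a suitable vertex is bounded. They raised the question of which structural parameters govern learning in more complex classes. Fallat et al. (2025) later determined the worst-case complexity of orderly hypertrees in terms of their degree and number of edges.

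For conventional graphs, the subject goes back to evolutionary trees (Hein, 1989). Trees of maximum degree three require $\Omega(n\log n)$ queries (Bastide and Groenland, 2023). This bound is attained for graphs of bounded degree and bounded treelength (Kaudan and Nayyeri, 2026). For all graphs of bounded degree, Buraczewski and Gawrychowski (2026) improved the $\tilde O(n^{3/2})$ bound of Kannan et al. (2018) to $n^{4/3+o(1)}$.

Linear bounds are much rarer. They are known for interval graphs of bounded degree (Rong et al., 2021) and for graphs whose breadth-first search layers have bounded size (Eppstein et al., 2025). The latter method gives $O(n\log^{k-1}n)$ queries at fixed bandwidth $k$. Buraczewski and Gawrychowski (2026) also mention work of Kaudan and Nayyeri on bounded cutwidth, which we know only through that citation. We are not aware of an earlier linear bound even for bounded bandwidth.

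Our main result (Theorem 12) is a deterministic learner that uses $w^{O(1)}n$ queries, where $w$ is the cutwidth of the core of the target. The target may have many cycles, arbitrarily large edges, and polynomially large search layers. The only further condition is that no two large edges take part in a triangle. Theorem 3 shows that this condition cannot be dropped, and that the dependence on $w$ must be at least linear.

The same framework gives a randomized learner with $O(n\log n)$ queries when the core has bounded degree and bounded treewidth (Theorem 14).

These results yield a classification (Theorem 15). Among classes of triangle-free hypergraphs defined by forbidden topological minors of the core, stars and binary trees are the only obstructions to linear learnability. Under bounded treewidth, every non-trivial such class behaves like hyperpaths, like binary trees, or like hyperstars. Thus the three shapes examined by Fallat et al. (2024) already display every possible behavior.

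## 2. Preliminaries

A hypergraph $H=(V,E)$ has $n=|V|\ge2$ vertices, and none of its edges contains another. Two distinct vertices are *adjacent*, or *neighbors*, if they lie in a common edge. The distance $d$ is the shortest path distance of this adjacency relation. All targets are connected. A vertex is *private* if it lies in exactly one edge, and *shared* otherwise.

The *incidence graph* of $H$ has a *node* for each vertex and each edge, and a *link* $ve$ whenever $v\in e$. We write $\delta$ for its distance, so $\delta(u,v)=2d(u,v)$ for $u,v\in V$. A *geodesic* is a shortest path in the incidence graph. The *core* is obtained by deleting the private vertices. Since these are leaves, every interior node of a geodesic belongs to the core.

A *layout* places the core nodes at distinct consecutive integer *positions*. A private vertex is given the position of its edge. A *gap* lies between two consecutive positions, and a link *crosses* the gap if its ends are on different sides. An *interval* is a set of consecutive positions, and a node lies in a set of positions if its position does.

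**Definition 1** *The* width *of $H$ is the cutwidth of its core, i.e., the least $w$ such that some layout has at most $w$ links crossing each gap. A* triangle *is a triple $(e,f,g)$ of edges such that $e\cap f\neq\emptyset$ and $g$ meets both $e\setminus f$ and $f\setminus e$. Its* weight *is $\min(|e|,|f|)$. For $w\ge2$ and $t\ge1$, the class $\mathcal H(w,t)$ consists of the hypergraphs of width at most $w$ whose triangles all have weight at most $t$.*

Triangles are the $\gamma$-cycles of length three of Fagin (1983). The case $t=1$ is the triangle-free case, which includes the hypertrees of Fallat et al. (2024). Subdividing edges does not increase cutwidth, so every graph of cutwidth at most $w$ belongs to $\mathcal H(w,2)$.

In a layout of width at most $w$, at most $2w$ links leave any interval. In particular, the core has maximum degree at most $2w$.

We will use the following exchange inequality several times.

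**Lemma 2** *Suppose a geodesic from $a$ to $b$ and a geodesic from $a'$ to $b'$ both visit a node $v$ and later a node $u$. Then*
$$\delta(a,a')+\delta(b,b')\le\delta(a,b)+\delta(a',b')-2\delta(v,u).$$

**Proof** Add the inequalities $\delta(a,a')\le\delta(a,v)+\delta(a',v)$ and $\delta(b,b')\le\delta(u,b)+\delta(u,b')$. ■

### 2.1. Learning From SP Queries

The learner knows $V$ and the class containing the target. It adaptively asks for values $d(u,v)$ and must determine the adjacency relation. We count queries only. A randomized learner must always be correct, and we count its expected number of queries. The notation $\mathrm{poly}(\cdot)$ stands for a polynomial with absolute coefficients and degree.

The adjacency relation determines all distances, so it is everything that SP queries can reveal. It identifies the target if the target is known to be a graph. It also identifies triangle-free targets. Indeed, in such a target, the pairwise intersections of any three edges all lie in one of the three. By Gilmore's criterion (Berge, 1976), this implies that every set of pairwise adjacent vertices lies in an edge. Hence the edges are exactly the maximal such sets.

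A *trace* of a set family on a set $S$ is the intersection of $S$ with a member of the family.

## 3. Learning neighborhoods

We first show that both parameters in Definition 1 must be paid for. The second half of the proof hides a single adjacency, as in Reyzin and Srivastava (2007) and Fallat et al. (2025).

**Theorem 3** *If $w,t\le n/4$, then every deterministic learner for $\mathcal H(w,t)$ needs $\Omega((w+t)n)$ SP queries.*

**Proof** A hyperstar with one central vertex and $m=2w$ edges has width $w$ and no triangle. Learning it means learning a partition of $n-1$ vertices into $m$ classes from same-class queries. This requires $(m-1)(n-1)-\binom m2=\Omega(wn)$ queries (Liu and Mukherjee, 2022; Fallat et al., 2024).

It remains to prove $\Omega(tn)$ for $t\ge3$. Take a hyperpath in which consecutive edges share one vertex and every edge has size $t$, except that the last may be smaller. Let $u,v$ be private vertices of consecutive edges $e,f$, and add the edge $\{u,v\}$. The result belongs to $\mathcal H(2,t)$.

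Only $d(u,v)$ changes. To see this, note that in a shortest path containing $u,v,y$ consecutively, $v$ can be replaced by the vertex of $e\cap f$, and symmetrically for $u$. So, when the target is the hyperpath, the learner must query all $\Omega(t^2\cdot n/t)$ such pairs. ■

For the rest of this section, suppose that the core has maximum degree at most $\Delta$, where $\Delta\ge2$, and that all triangles have weight at most $t$.

**Lemma 4** *Let $B$ be a given set of vertices, all with $d(z,\cdot)\le2$ for some vertex $z$. All adjacencies within $B$ can be learned with $\mathrm{poly}(\Delta)\,t|B|$ queries.*

**Proof** At most $s=\Delta^6$ core nodes are within $\delta$-distance $5$ of $z$. They include all shared vertices in $B$ and all edges meeting $B$.

To *scan* a vertex is to query it against all of $B$. Call $Q\subseteq B$ *confirmed* if it is the closed neighborhood in $B$ of at least $s+t$ scanned vertices. One of these vertices is then private to some edge $e$. Therefore $Q=e\cap B$ and $|e|>t$.

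In a first stage, the learner keeps scanning vertices of $B$ that are unscanned and lie in no confirmed set. It scans at most $s$ shared vertices, and at most $s+t$ private vertices per edge. Fix the confirmed sets at the end of this stage; there are at most $s$ of them.

In a second stage, the learner considers each vertex $p$ scanned in the first stage and each confirmed set $Q$. If $\{y\in Q:d(p,y)\le2\}$ has at most $\Delta$ members, it scans them. In total there are $\mathrm{poly}(\Delta)\,t$ scans.

We claim that two vertices $u,v$ that remain unscanned are adjacent iff they lie in a common confirmed set. One direction is clear. Suppose they are adjacent but lie in no common confirmed set. Choose confirmed sets $e\cap B\ni u$ and $f\cap B\ni v$ as above. Then $u\in e\setminus f$, $v\in f\setminus e$, and $|e|,|f|>t$. By the bound on triangle weights, $e\cap f=\emptyset$.

Let $p$ be a private vertex of $e$ scanned in the first stage. We have $d(p,v)\le2$, whereas every private vertex of $f$ is at distance at least $3$ from $p$. Since $f$ has at most $\Delta$ shared vertices, $v$ was scanned in the second stage, a contradiction. ■

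Let $R\subseteq W\subseteq V$. To use $R$ as a set of *pivots* in $W$, the learner queries $R\times W$ and applies Lemma 4 to $\{y\in W:d(z,y)\le2\}$ for each $z\in R$. This costs $\mathrm{poly}(\Delta)\,t|R||W|$ queries. A vertex $x$ is *captured* if $d(x,z)\le1$ for some pivot $z$. The learner now knows all neighbors in $W$ of every captured vertex of $W$.

A *division* of $W$ uses some pivots, removes the captured vertices, and partitions the remaining ones into *parts*. It also declares some remaining vertices *spoiled*. We require that each remaining vertex that is not spoiled has all its remaining neighbors in its own part.

A *sweep* of $X\subseteq V$ starts with the single part $X$ and repeatedly applies divisions to current parts. It *finishes* a vertex if it captures the vertex without having spoiled it earlier.

**Lemma 5** *Suppose that for every nonempty $X\subseteq V$ the learner can perform a sweep that finishes at least half of $X$, using at most $C|X|$ queries (in expectation). Then the target can be learned with at most $2Cn$ queries (in expectation).*

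**Proof** While $x$ is neither spoiled nor captured, each neighbor of $x$ in $X$ is either in the part of $x$, or was captured while in the same part as $x$. In the second case the adjacency is already known. Hence the learner knows all neighbors in $X$ of every finished vertex. It starts with $X=V$ and repeats on the unfinished vertices. ■

We next describe a way to divide a set while spoiling few vertices. Voronoi cells were used for graph learning by Kannan et al. (2018); ours carry offsets and colors.

A *rule* is a list of *entries*, each consisting of a pivot $z$, a color, and an integer offset $h$. The *score* of this entry at a node $y$ is $\delta(z,y)-h$. A nonempty rule assigns each node to the first entry of least score and gives it that entry's color. A vertex *firmly* has color $i$ if some entry of color $i$ scores at least $5$ less than every entry of another color. A vertex is *firm* if it firmly has some color.

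Scores at adjacent vertices differ by at most $2$, so all neighbors of a firm vertex share its color. A nonempty rule therefore defines a division: partition the uncaptured vertices by color, and spoil those that are not firm.

Fix the pivots and colors of a rule with at most $\kappa$ entries, and let the offsets vary. Each comparison of two scores, with margin $0$ or $5$, is a threshold condition on $\delta(z,\cdot)-\delta(z',\cdot)$. On a set $S$ it has at most $|S|+1$ outcomes. Thus the number of possible patterns of colors and firmness on $S$ is at most
$$(|S|+1)^{2\kappa^2}.\tag{1}$$

The next lemma says that short rules can imitate any partition with small boundaries.

**Lemma 6** *Partition the nodes into at most $q$ regions, placing each private vertex with its edge. Call a region* large *if it has more than one core node. Suppose at most $\Delta$ links leave each region, and no large region contains all nodes. Let $\kappa=4q\Delta^3$.*

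*The vertices can be classified into at most $\kappa$ types so that, for every $R\subseteq V$, some possibly empty rule has the following properties.*

1. *It has at most $\kappa$ entries, its pivots are in $R$, and it uses color $i$ only if region $i$ is large.*
2. *If $x$ lies in region $i$ and its type occurs in $R$, then $x$ is captured by $R$ or firmly has color $i$.*

**Proof** For a node $y$ in a large region, let $h(y)$ be its $\delta$-distance to the nearest node outside that region. For $j=1,2,3$, the region has at most $\Delta^j$ core nodes with $h=j$.

Call a vertex $x$ *far* if it lies in a large region and $h(x)\ge4$, and *near* otherwise. The type of a near vertex is the vertex itself if it is shared, and its edge if it is private. For a far vertex $x$, fix a geodesic to a nearest node outside its region. The type of $x$ is the node of this geodesic with $h=3$, which is a core node. We regard near and far types as distinct. Each region has at most $3\Delta^3$ near types and $\Delta^3$ far types.

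For each far type occurring in $R$, choose one $z\in R$ of that type. Give it the color of its region and the offset $h(z)$. This rule has the first property.

Vertices of the same near type are equal or adjacent, so the second property holds for near vertices. If $x$ has the same far type as the chosen pivot $z$, then $\delta(x,z)\le(h(x)-3)+(h(z)-3)$. The score of $z$ at $x$ is thus at most $h(x)-6$.

Now let $z'$ be a chosen pivot in another region. Consider the first link $yy'$ on which a geodesic from $x$ to $z'$ leaves the region of $x$. We have $\delta(x,y')\ge h(x)$ and $\delta(y,z')\ge h(z')$, so $\delta(x,z')\ge h(x)+h(z')-1$. The score of $z'$ at $x$ is at least $h(x)-1$, as required. ■

## 4. Learning hypergraphs of bounded width

In this section, $H\in\mathcal H(w,t)$. We fix a layout of width at most $w$, which is used only in the analysis. Set $\Delta=2w$, $q=8(w+1)$, and $\kappa=4q\Delta^3$.

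Our learner combines two kinds of division. A *split* divides a set into balanced parts that roughly follow the layout. Splits alone would need $\log n$ levels. A *sieve* groups vertices whose distances to certain pivots are nearly equal. We will show that most vertices are captured after $\mathrm{poly}(w)$ levels of the two operations, however large $n$ is.

Both operations need a sample that is spread over the unknown layout. We obtain one deterministically, using the halving scheme of Chazelle and Matoušek (1996) and a property of minimum matchings familiar from Edmonds and Johnson (1973).

**Lemma 7** *Let $\emptyset\ne Y\subseteq V$ and $0<\eta<1$. Let $\mathcal S$ be a family of subsets of $Y$, known to the learner, with at most $|S|^D$ traces on each $S\subseteq Y$ with $|S|\ge2$. Using $\mathrm{poly}(w,D,1/\eta)|Y|$ queries, the learner can find $R\subseteq Y$ of size $\mathrm{poly}(w,D,1/\eta)$ with the following property. Whenever an interval contains at least $\eta|Y|$ vertices of some $F\in\mathcal S$, one of these vertices is in $R$.*

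**Proof** Suppose all distances within $S\subseteq Y$ are known. Call $A\subseteq S$ *plausible* if there is no set of $4w+2$ vertices of $S$ with a minimum-weight perfect matching (under $\delta$) all of whose pairs are separated by $A$. The learner can list the plausible sets.

By Lemma 2, geodesics joining the pairs of a minimum-weight matching are link-disjoint. At most $2w$ links leave an interval, so the vertices of $S$ in any interval form a plausible set.

By definition, the plausible sets shatter no set of size $4w+2$. Let $\mathcal A(S)$ consist of all intersections of a member of $\mathcal S$ with a plausible set. By Sauer's lemma (Sauer, 1972), it has at most $m^{D'}$ traces on any $m\ge2$ vertices, where $D'=D+4w+2$.

Let $m=|S|$, and keep each vertex of $S$ independently with probability $1/2$. By Hoeffding's inequality, with probability at least $1-2(m^{D'}+1)e^{-2m^{1/3}}$ the kept set $S'$ satisfies
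$$\bigl||A\cap S'|-|A|/2\bigr|\le m^{2/3}\quad\text{for all }A\in\mathcal A(S)\cup\{S\}.$$
This probability is positive for all $m\ge g$, if $g=\mathrm{poly}(D',1/\eta)$ is large enough. The learner can then find such an $S'$ by exhaustive search.

Put $Y_0=Y$ and $g_j=\lceil g(3/2)^j\rceil$. While $|Y_j|\ge g_j$, partition $Y_j$ into groups with sizes in $[g_j,2g_j)$, query all pairs in each group, and let $Y_{j+1}$ be the union of the sets $S'$.

For $g\ge1000$ we have $0.4|Y_j|\le|Y_{j+1}|\le0.6|Y_j|$. Level $j$ costs at most $g_j|Y_j|\le2g(0.9)^j|Y|$ queries. The same bound pays for querying all pairs of the last set $Y_*$. The total is $O(g|Y|)$.

Consider the vertices of some $F\in\mathcal S$ in some interval. If their density in $Y_j$ is $a$, then their density in $Y_{j+1}$ is at least
$$\frac{a/2-g_j^{-1/3}}{1/2+g_j^{-1/3}}\ge a-4g_j^{-1/3}.$$
The total loss is $O(g^{-1/3})$, which is less than $\eta/2$ for large enough $g$. So it suffices that $R$ meet every member of $\mathcal A(Y_*)$ of density greater than $\eta/2$.

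A family of VC dimension $v$ has such a set of size $O((v/\eta)\log(2v/\eta))$ (Haussler and Welzl, 1987). Here $v=O(D'\log D')$, and the learner can find the set without further queries. ■

To construct a split, we repeatedly add pivots on which the current rules fail, in the spirit of Clarkson (1995).

**Lemma 8 (Split)** *Let $0<\varepsilon\le1/(4w+4)$. Using $\mathrm{poly}(w,1/\varepsilon)\,t|W|$ queries, the learner can divide any nonempty $W\subseteq V$ into parts $W_1,\dots,W_q$ of size at most $|W|/(2w+2)$, spoiling at most $\varepsilon|W|$ vertices. Moreover, there are sets of positions $J_1,\dots,J_q$ such that*

- *$W_i$ lies in $J_i$, and $J_i$ is a union of at most $\kappa$ intervals;*
- *each position belongs to at most $w+1$ of the sets $J_i$.*

**Proof** The learner maintains a pivot set $R\subseteq W$, initially empty, and the set $U$ of uncaptured vertices of $W$. It considers rules with at most $\kappa$ entries, pivots in $R$, and colors in $\{1,\dots,q\}$. A nonempty rule is *acceptable* if its division meets the stated bounds on part sizes and spoiled vertices. The learner can check this from the distances between $R$ and $W$.

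If an acceptable rule exists, the learner uses it and stops. Otherwise it applies Lemma 7 with $Y=U$ and $\eta=\varepsilon/q$, adds the resulting vertices to $R$, and repeats. Here $\mathcal S$ has one member for each rule (possibly empty) and each color $i$, namely the set of vertices of $U$ that do not firmly have color $i$.

*Number of rounds.* Cut the layout into intervals from left to right. Each interval is as long as possible subject to containing at most $|W|/(4w+4)$ vertices of $W$. If the next position alone exceeds this bound, it forms an interval by itself. Any two consecutive intervals together exceed the bound, so there are at most $q$ intervals. Use them as the regions of Lemma 6.

In a given round, consider the rule that Lemma 6 provides for $R$. Call $x\in U$ *faulty* if it does not firmly have the color of its region.

Suppose at most $\varepsilon|W|$ vertices are faulty. If the rule is nonempty, it is acceptable, because each color class consists of vertices from one large region and faulty vertices. If it is empty, then $|U|\le\varepsilon|W|$, so $R\ne\emptyset$ and any one-entry rule is acceptable.

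Thus, whenever the learner continues, some region has more than $\varepsilon|W|/q$ faulty vertices. Lemma 7 supplies one of them. By Lemma 6, its type did not previously occur in $R$. The learner therefore continues at most $\kappa$ times.

*Number of queries.* By (1), the family $\mathcal S$ has at most $q(q|R|+1)^\kappa(|S|+1)^{2\kappa^2}$ traces on $S$. So we may take $D=O(\kappa^2+\kappa\log(|R|+1))$. This is only logarithmic in $|R|$. Hence there is $r=\mathrm{poly}(w,1/\varepsilon)$ such that a round starting with $|R|\le r$ adds at most $r/\kappa$ pivots. It follows that $|R|\le r$ throughout, which gives the query bound.

*The sets $J_i$.* In the rule finally used, the *cell* of an entry is the set of nodes assigned to it. Suppose $y$ is in the cell of an entry with pivot $z$. A step from $y$ towards $z$ lowers that entry's score by one, and lowers any other score by at most one. So each nonempty cell is connected and contains its pivot.

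For each cell with at least two nodes, take the smallest interval containing it. Let $J_i$ be the union of these intervals for color $i$. No vertex of $W_i$ is a pivot, so $W_i$ lies in $J_i$.

If one of these intervals contains a position $p$, then its cell contains either the core node at $p$ or both ends of a link passing over $p$. There are at most $w$ such links, and the cells are disjoint. ■

The sieve groups vertices by their distances to pivots, as in Burkhard and Keller (1973). It protects most neighborhoods by the shifting technique of Hochbaum and Maass (1985).

**Lemma 9 (Sieve)** *Let $0<\varepsilon,\eta<1$. There is an integer $\nu=\mathrm{poly}(w,1/\eta)$ such that, with $\lambda=\lceil4\nu/\varepsilon\rceil$, the following holds. Using at most $\nu$ pivots and $\mathrm{poly}(w,1/\eta)\,t|W|$ queries, the learner can divide any nonempty $W\subseteq V$, spoiling at most $\varepsilon|W|$ vertices, so that*

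- *every interval containing at least $\eta|W|$ vertices of $W$ contains a pivot;*
- *for each pivot $z$, the values of $\delta(z,\cdot)$ on any one part lie among $\lambda$ consecutive integers.*

**Proof** Obtain the pivots from Lemma 7 with $Y=W$ and $\mathcal S=\{W\}$. For each pivot $z$, cut the integers into blocks of length $\lambda$. Spoil an uncaptured vertex $x$ if $\delta(z,x)$ is one of the first two or last two values of its block. Among the $\lambda$ possible shifts of the blocks, choose one that spoils at most $4|W|/\lambda$ vertices.

Two uncaptured vertices go into the same part iff their distances fall into the same block for every pivot. Since the distances of neighbors to a pivot differ by at most $2$, this is a division. ■

Two facts about the layout remain. The first is proved by removing a spine, much as Eppstein et al. (2025) do for bandwidth.

**Lemma 10** *At most $(2\lambda+1)^w$ core nodes lie within $\delta$-distance $\lambda$ of a given core node.*

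**Proof** These nodes are spanned by a tree in the core of diameter at most $2\lambda$. We show by induction on $j$ that such a tree has at most $(2\lambda+1)^j$ nodes if at most $j$ of its links cross each gap. For $j=0$ it has one node.

For $j>0$, the path between its leftmost and rightmost nodes crosses every gap that the tree crosses. Deleting the links of this path leaves at most $2\lambda+1$ trees. Each has diameter at most $2\lambda$ and at most $j-1$ links crossing each gap. ■

The second fact is the reason no factor $\log n$ appears. It limits how often a vertex can be enclosed by two pivots, each of which sees all later pivots at nearly the same distance.

**Lemma 11** *Let $T=50w^4$ and $\lambda\ge1$. There do not exist nonempty intervals $I_1\supseteq\dots\supseteq I_{T+1}$, vertices $a_p,b_p$, and numbers $\alpha_p,\beta_p$ such that, for all $1\le p\le T$:*

1. *$a_p$ and $b_p$ lie in $I_p$, with $a_p$ to the left and $b_p$ to the right of $I_{p+1}$;*
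2. *every node in $I_{p+1}$ has $\delta$-distance at least $\lambda$ from every node outside $I_p$;*
3. *$\alpha_p\le\delta(a_p,y)<\alpha_p+\lambda$ and $\beta_p\le\delta(b_p,y)<\beta_p+\lambda$ for all $y\in\{a_s,b_s:s>p\}$.*

**Proof** Suppose they exist, and let $I_0$ be the whole layout. For $1\le p<T$, fix a geodesic $\gamma_p$ from $a_p$ to $b_{p+1}$. It uses a link crossing the gap immediately to the left of $I_{T+1}$. Let $u$ be the left end of such a link; there are at most $w$ possibilities for $u$. Let $\ell$ be the largest index with $u$ in $I_\ell$. We look for an earlier node $v$ of $\gamma_p$ that is far from $u$.

- If $p\le\ell-2$, then $\gamma_p$ enters $I_{\ell-1}$ on its way to $u$. Let $v$ be the outer end of a link on which it does so.
- If $p\ge\ell+2$, then $\gamma_p$ leaves $I_{\ell+2}$ on its way to $u$. Let $v$ be the inner end of a link on which it does so.

In both cases $\delta(v,u)\ge\lambda$, by condition 2. At most $3w$ indices $p$ fall under neither case, and at most $4w^2$ pairs $(v,u)$ can arise.

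Put $m=4w^2+1$. Since $T-1-3w>4w^2(2m+1)$, some set $P$ of $2m+2$ indices has a common pair $(v,u)$. For $p<s$ in $P$, Lemma 2 and condition 3 give
$$\alpha_p+\beta_{p+1}\le\delta(a_p,a_s)+\delta(b_{p+1},b_{s+1})\le\delta(a_p,b_{p+1})+\delta(a_s,b_{s+1})-2\lambda<\alpha_p+\alpha_s.$$
Hence
$$\beta_{p+1}<\alpha_s\qquad\text{for all }p<s\text{ in }P.\tag{2}$$

Let $p_1<\dots<p_m$ be the smallest and $s_1<\dots<s_m$ the largest members of $P$, and put $j=p_m+2$. Then $s_1\ge j+1$. Every $b_{p_i+1}$ lies outside $I_j$, and every $a_{s_i}$ lies in $I_{j+1}$.

Fix a geodesic from $b_{p_i+1}$ to $a_{s_i}$. Record the node just before it first enters $I_j$, and its first node in $I_{j+1}$. These two nodes are at least $\lambda$ apart, and there are at most $(2w)^2<m$ possible records. So two indices $i<k$ have the same record. Lemma 2 and condition 3 now give
$$\beta_{p_i+1}+\alpha_{s_i}\le\delta(b_{p_i+1},b_{p_k+1})+\delta(a_{s_i},a_{s_k})<\beta_{p_i+1}+\beta_{p_k+1}.$$
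Thus $\alpha_{s_i}<\beta_{p_k+1}$. As $p_k<s_i$, this contradicts (2). ■

We can now prove the main result.

**Theorem 12** *There is a deterministic learner for $\mathcal H(w,t)$ that uses $w^{O(1)}tn$ SP queries. In particular, $w^{O(1)}n$ queries suffice to identify any triangle-free hypergraph of width at most $w$, and any connected graph of cutwidth at most $w$.*

**Proof** We construct the sweep required by Lemma 5. For an integer $L$, set
$$T=50w^4,\qquad\varepsilon=\frac1{2T(L+3)},\qquad M=1+\kappa TL,\qquad\eta=\frac{\varepsilon}{2M},$$
and take $\nu$ and $\lambda$ from Lemma 9. We choose $L$ so that
$$2^L\ge\bigl(\nu+2wM(2\lambda+1)^w\bigr)/\varepsilon.\tag{3}$$
The logarithm of the right side is $O(w\log(wL))$, so a sufficiently large constant multiple of $w^2$ will do.

The sweep of $X$ has $T$ phases. In each phase, the learner sieves every current part and then performs $L$ levels of splits, splitting every current part at each level. The parts at one level are disjoint. Hence the sweep costs $w^{O(1)}t|X|$ queries and spoils at most $\varepsilon T(L+1)|X|$ vertices. It remains to count the vertices that are never captured.

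For the analysis, attach to each part $W$ a set $J(W)$ of positions in which it lies. Initially this is the whole layout. A sieve passes $J(W)$ unchanged to the new parts. A split gives $W_i$ the set $J(W)\cap J_i$, with $J_i$ as in Lemma 8. Call the maximal intervals of $J(W)$ its *components*. Each split increases their number by at most $\kappa$, so there are never more than $M$.

Consider a part $W$ at the start of a phase, and the pivots of its sieve. We declare two kinds of vertices of $W$ *exceptional*.

The first kind consists of the vertices that the sieve does not capture and that lack a pivot on their left or on their right within their component. A vertex at the same position as a pivot is captured. Thus the vertices of the first kind lie in at most $2M$ intervals without pivots. By Lemma 9, there are at most $2M\eta|W|=\varepsilon|W|$ of them.

For the second kind, let $Z$ be the set of positions of

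- the pivots of the sieve, and
- the core nodes within $\delta$-distance $\lambda$ of the inner end of a link leaving a component of $J(W)$.

By Lemma 10, $|Z|\le\nu+2wM(2\lambda+1)^w$. Consider the sum
$$\Phi=\sum_{W'}|W'|\cdot|Z\cap J(W')|$$
over the current parts $W'\subseteq W$. After the sieve, $\Phi\le|W||Z|$. A split reduces part sizes by a factor of at least $2(w+1)$, and passes each position to at most $w+1$ parts. So each level of splits at least halves $\Phi$. By (3), the phase ends with $\Phi\le\varepsilon|W|$. The vertices of the second kind are those that end the phase in a part $W'$ with $Z\cap J(W')\ne\emptyset$. There are at most $\varepsilon|W|$ of them.

Suppose a vertex $x$ is never captured and never exceptional. Let $I_p$ be the component containing $x$ at the start of phase $p$, and $I_{T+1}$ the one at the end of the sweep. These intervals are nested. Let $a_p$ and $b_p$ be pivots of the sieve applied to the part of $x$ in phase $p$, lying in $I_p$ to the left and right of $x$. We check the conditions of Lemma 11.

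The interval $I_{p+1}$ contains $x$ and avoids the set $Z$ of phase $p$. It therefore excludes $a_p$ and $b_p$, which gives condition 1.

Any path from a node $y$ in $I_{p+1}$ to a node outside $I_p$ visits the inner end of a link leaving $I_p$. This end is a core node. It is more than $\lambda$ away from $y$, since otherwise the core node at the position of $y$ would put that position in $Z$. This gives condition 2.

All $a_s,b_s$ with $s>p$ belong to the part that contains $x$ just after the sieve of phase $p$. So Lemma 9 gives condition 3.

This contradicts Lemma 11. Every vertex that is never captured is therefore exceptional in some phase, and there are at most $2\varepsilon T|X|$ such vertices. Altogether, at most $\varepsilon T(L+3)|X|=|X|/2$ vertices are unfinished. ■

**Remark 13** *By Theorem 3, the dependence on $t$ and $n$ is optimal for fixed $w$. Also, a sweep of $X$ queries only pairs within $X$. Hence the adjacencies within any $X\subseteq V$ can be learned with $w^{O(1)}t|X|$ queries, even if all other vertices are inaccessible.*

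## 5. Learning tree-like hypergraphs

Under bounded treewidth, binary trees force a logarithmic factor. We first show that they force no more than that.

**Theorem 14** *Let $k\ge2$. Suppose the core has maximum degree at most $k$ and treewidth less than $k$, and all triangles have weight at most $t$. Then a randomized learner needs only $k^{O(1)}tn\log n$ SP queries in expectation.*

**Proof** Set $\Delta=k^2$, $q=k+2$, and $\kappa=4q\Delta^3$. Let $N_0=\mathrm{poly}(k)$ be sufficiently large. We describe a division of a part $W$ of size $N$. If $N<N_0$, the learner uses all of $W$ as pivots and captures every vertex.

Otherwise, it draws $m=\lceil\sqrt N\rceil$ independent uniform vertices of $W$ and queries all pairs among them. A *plan* consists of a set $R$ of at most $\kappa$ sampled vertices and a nonempty rule with at most $\kappa$ entries, pivots in $R$, and colors in $\{1,2\}$. A plan determines three sets of vertices not captured by $R$: those that are not firm, those of color 1, and those of color 2.

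We claim that, for some plan, the frequencies of these sets in the sample are at most $0$, $2/3$, and $2/3$. Weight the core nodes by the sample, counting a private vertex at its edge. Some bag of a tree decomposition is a nonempty set of at most $k$ nodes whose removal leaves components of weight at most $m/2$ (Robertson and Seymour, 1986). Group these components into regions 1 and 2, each of weight at most $2m/3$, and give each node of the bag its own region.

At most $k^2$ links leave any region. Apply Lemma 6 to a set $R$ containing one sampled vertex of each type that occurs in the sample. Every uncaptured sampled vertex firmly has the color of its region. If the rule is empty, the whole sample is captured and we add any entry. This proves the claim.

The learner chooses any plan with these frequencies and queries $R\times W$. It accepts the plan if the three sets contain at most $N^{4/5}$, $3N/4$, and $3N/4$ vertices of $W$, respectively. Otherwise it draws a new sample.

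We show that acceptance has probability at least $1/2$. There are at most $(m+1)^\kappa$ choices for the sample indices forming $R$. Fix one and condition on the vertices at those indices. The other sampled vertices remain independent and uniform. By (1), the sets arising from all rules on $R$ have at most $m^{\mathrm{poly}(k)}$ traces on any $2m$ vertices.

By the uniform convergence inequality of Vapnik and Chervonenkis (1971), the probability that some such set has a frequency among the other samples differing from its density in $W$ by more than $N^{-1/5}/2$ is at most
$$m^{\mathrm{poly}(k)}\exp\bigl(-\Omega(N^{1/10})\bigr).$$
For $N\ge N_0$, the sum over all choices of indices is at most $1/2$. Omitting $\kappa$ samples changes a frequency by $O(\kappa/m)\le N^{-1/5}/2$. Thus, with probability at least $1/2$, every plan with the required frequencies is accepted.

The resulting division has expected cost $k^{O(1)}tN$. A sweep of $X$ repeats these divisions until all vertices are captured, which takes $O(\log n)$ levels.

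To count spoiled vertices, charge $N^{-1/5}$ to each vertex of each divided part of size $N\ge N_0$. Part sizes fall by a factor of at least $4/3$ per level. So each vertex is charged at most $\sum_{j\ge0}(N_0(4/3)^j)^{-1/5}\le1/2$, and Lemma 5 applies. ■

A graph $G'$ is a *topological minor* of $G$ if $G$ contains a subdivision of $G'$. For a family $\mathcal F$ of graphs, let $\mathcal H_{\mathcal F}$ be the class of triangle-free hypergraphs whose core belongs to $\mathcal F$.

**Theorem 15** *Let $\mathcal F$ be closed under topological minors and contain the path on three nodes.*

1. *If $\mathcal F$ omits some star and some complete binary tree, then the SP query complexity of $\mathcal H_{\mathcal F}$ is $\Theta(n)$.*
2. *If $\mathcal F$ omits some star but contains all complete binary trees, then it is $\Omega(n\log n)$. If $\mathcal F$ also has bounded treewidth, then the randomized complexity is $\Theta(n\log n)$.*
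3. *If $\mathcal F$ contains all stars, then it is $\Theta(n^2)$.*

*All lower bounds hold for randomized learners. The upper bounds in cases 1 and 3 are deterministic.*

**Proof** In case 1, suppose $\mathcal F$ omits the star with $s$ leaves and a complete binary tree $B$. All its graphs have maximum degree less than $s$. None has $B$ as a minor, since a minor of maximum degree three is also a topological minor. A graph without the forest $B$ as a minor has pathwidth at most $|V(B)|-2$ (Bienstock et al., 1991).

Order the nodes by their first bag in such a path decomposition. The left ends of all links crossing a given gap then lie in one bag. So the cutwidth is at most $s|V(B)|$, and Theorem 12 gives $O(n)$ queries.

For the lower bound, take two edges that share one vertex and have at least two private vertices each. A private vertex appearing in no query could be moved to the other edge. Hence at least $(n-1)/2$ queries are needed.

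In case 2, $\mathcal F$ contains every tree of maximum degree three, and therefore so does $\mathcal H_{\mathcal F}$. Randomized learners need $\Omega(n\log n)$ expected queries on these trees (Bastide and Groenland, 2023, Theorem 1.1). The upper bound is Theorem 14.

In case 3, fix a central vertex and consider the hyperstars with $n-2$ edges around it. Each is specified by the unique pair of private vertices that share an edge. If this pair is chosen uniformly, identifying it takes $\Omega(n^2)$ expected queries, since a query tests only one pair. Querying all pairs gives the upper bound. ■

The same reasoning applies to conventional graphs, which may contain triangles.

**Corollary 16** *Let $\mathcal F$ be a family of graphs of bounded degree that is closed under topological minors. Its connected members can be learned with $O(n)$ SP queries iff $\mathcal F$ omits some complete binary tree. Otherwise $\Omega(n\log n)$ queries are necessary, and this is tight for randomized learners if $\mathcal F$ has bounded treewidth.*

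**Proof** The core of a graph is a subgraph of a subdivision of that graph. Bounded degree, cutwidth, and treewidth thus carry over to the core. Argue as in cases 1 and 2 above, with $t=2$. ■

## 6. Conclusions

The linear bound for hyperpaths has a counterpart for every class of triangle-free hypergraphs of bounded width. For classes defined by forbidden topological minors of the core, this is the exact limit of linear learnability. No such class has complexity strictly between $n$ and $n\log n$.

Two quantitative questions remain open. First, the exponent of $w$ in Theorem 12 is large, and we have not tried to optimize it. The lower bound leaves open whether $O(wn)$ queries suffice for triangle-free hypergraphs. Second, Theorem 15 does not determine the complexity in case 2 when the treewidth is unbounded. That case includes the general problem of learning triangle-free graphs of bounded degree.

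## Appendix A. Overview of Notation

| Symbol | Meaning |
|---|---|
| $n$ | number of vertices |
| $d$, $\delta$ | distance in the hypergraph and in its incidence graph |
| $w$ | bound on the cutwidth of the core |
| $t$ | bound on the weight of a triangle |
| $q$, $\kappa$ | bounds on the number of regions and on the number of entries in a rule |
| $\nu$, $\lambda$ | bound on the number of pivots, and block length, in a sieve |
| $T$, $L$ | phases per sweep and levels of splits per phase |
| $J(W)$ | set of positions attached to a part $W$ in the analysis |
| $M$ | bound on the number of components of $J(W)$ |
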